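# How many moments of a latent covariate can be balanced? Sharp limits for proxies and weights with a normal latent covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

The inclusive factor score of Nguyen and Stuart is a proxy that balances the mean of a latent covariate between exposure groups. We ask how many moments can be balanced exactly by any proxy, or by any nonnegative weighting function of the items and the exposure. We work at the population level and at a fixed value of the observed covariates, with one normal latent covariate and known parameters.

With probit exposure of slope $\beta$ and normal items of combined error variance $\sigma^2$, the number is finite. For weights it is asymptotic to $2\rho^2/(\beta^2\sigma^4)$ as $\sigma\to0$. Here $\rho\approx2.816$ is the distance from the real axis to the nearest complex zero of the normal distribution function. For proxies it is smaller by an explicit factor. For both, the least worst-case bias over bounded outcomes is $\exp\{-(2\rho^2+o(1))/(\beta^2\sigma^2)\}$. In the same model, if $\beta\sigma>1$ and exposure is rare enough, no proxy balances even two moments.

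With $K$ parallel ordinal items and logit or probit exposure, the number grows only like $\log K$ (probit items) or $\log^2K$ (logit items). We find these constants too.

## 1. Introduction

Propensity score analysis removes confounding by making covariate distributions agree across exposure groups (Rosenbaum & Rubin, 1983). When a covariate $X$ is latent, this must be done using only its measurement items $\mathbf W$, the observed covariates $Z$ and the exposure $A$. This paper studies how much agreement those variables can deliver.

### 1.1 Balancing the mean

Nguyen and Stuart (2019) showed that balancing the proxy $\mathrm E[X\mid \mathbf W,Z,A]$, estimated by the inclusive factor score (iFS), balances the mean of $X$. Their simulations showed good balance on five moments. They asked what lies between mean balance and balance of the whole distribution.

Later, Wen and Yan (2024) restored mean balance for calibration weights under additive error. Perrett and Kanopka (2026) documented the bias left by item response scores. Jung (2026) bounded bias from above in terms of residual imbalance. These results do not determine the best balance attainable.

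### 1.2 Balancing the distribution

McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016) characterized the weighting and matching functions that remove all bias. Such functions exist with logit exposure and normal items.

They cannot exist with probit exposure and normal items. An unbiasedly estimable function of a normal mean is entire (Stefanski, 1989), whereas $1/\Phi$ has poles. This fact does not say how many moments can be balanced, or how much bias must remain. We answer both questions asymptotically, with matching upper and lower bounds.

Section 2 gives the model and definitions. Sections 3 and 4 treat continuous and ordinal items. Section 5 relates the results to the correct weights and to matching, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Setting, Definitions and Assumptions

We use the latent variable model of Nguyen and Stuart, with one latent covariate. **All statements are conditional on a fixed value of $Z$**, which we suppress. After centering,
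$$X\sim \mathrm N(0,1),\qquad \mathrm P(A=1\mid X)=\Lambda(\alpha+\beta X),\qquad\beta>0,$$
where $\Lambda$ is $\Phi$ (probit) or expit (logit). Given $X$, the items, the exposure and each potential outcome $Y^{(a)}$ are mutually independent. We consider two measurement models.

**Continuous items.** Here $\mathbf W\mid X\sim \mathrm N(\boldsymbol\lambda_0+\boldsymbol\lambda X,\Sigma)$. The maximum likelihood estimate of $X$ has error variance $\sigma^2=(\boldsymbol\lambda'\Sigma^{-1}\boldsymbol\lambda)^{-1}$. For $K$ independent parallel items, $\sigma^2$ is proportional to $1/K$.

**Parallel ordinal items.** Given $X$, the $K$ items are independent with values in $\{1,\dots,R\}$, $R\ge2$, and
$$\mathrm P(W_i>j\mid X)=\Lambda_0(\lambda X-\tau_j).$$
Here $\lambda>0$, $\tau_1<\dots<\tau_{R-1}$, and $\Lambda_0$ is $\Phi$ or expit.

A *weighting function* is a function $Q\ge0$ of $\mathbf W$, $A$ and possibly independent random numbers, with $\mathrm E[AQ]=\mathrm E[(1-A)Q]=1$. It *balances $k$ moments* if
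$$\mathrm E[AQX^j]=\mathrm E[(1-A)QX^j]=\mathrm E[X^j],\qquad j=1,\dots,k,$$
with all expectations absolutely convergent. Equivalently, $\mathrm E[AQY]-\mathrm E[(1-A)QY]$ equals the average causal effect whenever both outcome regressions are polynomials in $X$ of degree at most $k$.

A *proxy* is any function $H$ of the same inputs, of any dimension, such that $e(H)=\mathrm P(A=1\mid H)$ lies in $(0,1)$. It balances $k$ moments if its weight $Q_H=A/e(H)+(1-A)/[1-e(H)]$ does.

Let $k_{\rm wt}$ and $k_{\rm px}$ be the suprema of the numbers of moments balanced by weighting functions and by proxies. Let $b(Q)$ be the supremum of the absolute bias of weighting by $Q$, over all potential outcomes in $[-1,1]$ that obey the model. Let $b_{\rm wt}$ and $b_{\rm px}$ be its infima over weighting functions and over proxies.

Two constants appear in the results. The first is
$$\rho=\min\{|\operatorname{Im}\zeta|:\ \zeta\in\mathbb C,\ \Phi(\zeta)=0\}.$$
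The zeros nearest the real axis are approximately $1.916\pm2.816i$ (Fettis, Caslin & Cramer, 1973). The second is
$$c_\beta=1+\frac{\beta^2\theta}{\pi},\qquad\text{where }\theta\in(0,\pi/2)\text{ solves }\tan\theta-\theta=\frac{\pi}{\beta^2}.$$

## 3. Limits on Balance and Bias with Continuous Items

With logit exposure and continuous items, $k_{\rm wt}=k_{\rm px}=\infty$ (McCaffrey et al., 2013; Nguyen & Stuart, 2019, Section 6). The probit case is different.

**Theorem 1.** *Assume probit exposure and continuous items.*

1. *For every $\sigma>0$, $k_{\rm px}\le k_{\rm wt}<\infty$.*
2. *As $\sigma\to0$ with $\alpha,\beta$ fixed,*
$$k_{\rm wt}\sim\frac{2\rho^2}{\beta^2\sigma^4},\qquad k_{\rm px}\sim\frac{2\rho^2}{c_\beta\,\beta^2\sigma^4}.$$

For long scales, doubling the number of parallel items therefore quadruples the number of moments that can be balanced. The same complex zero determines the bias that remains.

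**Theorem 2.** *Assume probit exposure and continuous items, with $\alpha,\beta$ fixed. Then*
$$\lim_{\sigma\to0}\sigma^2\log b_{\rm wt}=\lim_{\sigma\to0}\sigma^2\log b_{\rm px}=-\frac{2\rho^2}{\beta^2}.$$

Reliable measurement thus leaves much room to go beyond mean balance. Unreliable measurement may leave none.

**Theorem 3.** *Assume probit exposure and continuous items, with $\beta\sigma>1$. There is $\alpha_0=\alpha_0(\beta,\sigma)$ such that, for $\alpha<\alpha_0$, no proxy balances two moments.*

So no choice of proxy raises the one-moment guarantee of the iFS to a general two-moment guarantee. This is true even within the model used to compute the iFS.

## 4. Limits on Balance with Ordinal Items

Define $L_K$ by $\Lambda_0(-\lambda L_K)=1/K$. Then $L_K\sim\sqrt{2\log K}/\lambda$ for probit items and $L_K\sim(\log K)/\lambda$ for logit items.

**Theorem 4.** *Assume parallel ordinal items, and let $K\to\infty$ with all parameters fixed. For either exposure link, $k_{\rm wt}\sim L_K^2/2$. Moreover,*
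$$k_{\rm px}\sim\begin{cases}L_K^2/2&\text{with logit exposure},\\ c_\beta\tan^2(\theta/2)\,L_K^2/2&\text{with probit exposure}.\end{cases}$$

The obstacle here is a floor effect. People well below $-L_K$ nearly all give the lowest response to every item, although their correct weights differ greatly. Balancing $k$ moments constrains the weights out to a distance of order $\sqrt k$. This affects both exposure links, as the table shows.

| Order of $k_{\rm wt}$ and $k_{\rm px}$ | Logit exposure | Probit exposure |
|---|---|---|
| $K$ parallel continuous items | $\infty$ (known) | $K^2$ |
| $K$ parallel ordinal logit items | $\log^2K$ | $\log^2K$ |
| $K$ parallel ordinal probit items | $\log K$ | $\log K$ |

## 5. Relation to the Correct Weights and to Matching

Let $Q_0$ be the inverse probability weight based on the true $X$. Say that $H$ balances $k$ moments *within strata* if $\mathrm E[X^j\mid H,A=1]=\mathrm E[X^j\mid H,A=0]$ for $j\le k$. This is the property relevant to matching.

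**Corollary.** *Fix $\delta\in(0,1)$, and take the setting and limit of Theorem 1(2) or Theorem 4.*

1. *There are weighting functions that eventually balance at least $(1-\delta)k_{\rm wt}$ moments and satisfy $\mathrm E|Q-Q_0|\to0$.*
2. *There are randomized binary proxies that eventually balance at least $(1-\delta)k_{\rm px}$ moments within strata.*

Part 1 says that the limit can be approached with weights close to the correct ones. Balance of $k$ moments within strata implies balance of $2\lfloor k/2\rfloor$ moments by $Q_H$, since the highest even moment supplies integrability. By part 2, the asymptotic formulas for $k_{\rm px}$ therefore hold for matching as well. The binary proxies have poor overlap and serve only to prove sharpness.

The results also measure a difference between the proxy and weighting approaches. A proxy always gives $Q_H\ge1$. With probit exposure and continuous items, this restriction costs the factor $c_\beta$, which tends to $1$ as $\beta\to0$ and to infinity as $\beta\to\infty$.

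## 6. Discussion

In the models studied, apart from logit exposure with continuous items, the range between mean balance and full balance has an endpoint. Its location depends strongly on the item format.

The constants are asymptotic and need not be accurate for short scales. They concern exact balance, so they are compatible with the small imbalances seen in simulations. Balance required only after averaging over $Z$ may be easier to achieve. The bounds do not cover negative weights or outcome modeling, and they do not imply that the causal effect is unidentified. We have not treated estimation error or several latent covariates.

## Appendix

### A.1 Conventions and three lemmas

Let $U=\alpha+\beta X$ have density $f$, and put $f_1=f\Lambda$. Set $\kappa=0$ for weighting functions and $\kappa=1$ for proxies. The impossibility results are proved for all $Q\ge\kappa$. Let $\nu=1$ if $\kappa=1$ and $\Lambda=\Phi$, and $\nu=0$ otherwise. Define
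$$w=f-\kappa f_1,\qquad V(u)=\frac{u^2}{2\beta^2}+\frac{\nu\max(u,0)^2}{2}.$$
Standard tail estimates give
$$|\log w(u)+V(u)|+|(\log w)'(u)|+|(\log f_1)'(u)|\le C(1+|u|).\tag{1}$$

The positive constants $C,c$ may change between lines. They do not depend on $k$, $\sigma$, $K$ or the polynomial under study. We write $z=x+iy$, $\phi_s$ for the $\mathrm N(0,s^2)$ density, and $\phi=\phi_1$. The variables $N,N'$ are independent standard normals.

We construct weights for the exposed group only. Replacing $(X,A)$ by $(-X,1-A)$ and reversing the items handles the unexposed group, and leaves $\beta$, $\sigma$ and $L_K$ unchanged.

The first lemma specializes standard weighted potential theory (Saff & Totik, 1997), using the representation of Buyarov and Rakhmanov (1999).

**Lemma 1.** *There are an interval $I=[-l_-,l_+]$ with $0<l_+\le l_-$, a constant $\gamma>0$ and a continuous function $G\ge0$ on $\mathbb C$ such that*
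$$\Big(\gamma^2,\ \frac{\beta^2}{l_-^2}\Big)=\begin{cases}\big(2/\beta^2,\ 1/2\big)&\nu=0,\\ \big(2c_\beta/\beta^2,\ c_\beta\tan^2(\theta/2)/2\big)&\nu=1,\end{cases}$$
*and the following hold for $I_k=\sqrt k\,I$, $G_k(z)=kG(z/\sqrt k)$ and fixed $\delta\in(0,1)$.*

*(a) On $\mathbb R$, $G_k\le V$, with equality on $I_k$, and $G_k\le(1-c)V$ outside $(1+\delta)I_k$. Also $\int e^{G_k}w\le e^{C\sqrt k}$ and $\int e^{G_k}f\le e^{Ck}$.*

*(b) The difference $G_k(x+iy)-G_k(x)$ lies in $[0,C\sqrt k|y|]$. Uniformly for $|y|\le k^{1/3}$ as $k\to\infty$, it equals $(\gamma+o(1))\sqrt k|y|$ if $|x|\le k^{1/3}$, and is at least $c\sqrt k|y|$ if $x\in(1-\delta)I_k$.*

*(c) If a polynomial $p$ has degree at most $k$ and $|p|\le e^V$ on $I_k$, then $|p|\le e^{G_k}$ on $\mathbb C$.*

*(d) For even $k\ge2$, some real polynomial $P$ of degree $k/2$ satisfies $P^2\le k^Ce^{G_k}$ on $\mathbb R$ and $|P|^2\ge k^{-C}e^{G_k}$ on $\{|y|\ge1/k\}$.*

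*Proof.* Let $g$ be the Green function of $\mathbb C\setminus I$ with pole at infinity, extended by zero on $I$. Up to a constant, it is the logarithmic potential of the arcsine law on $I$. Put
$$G(z)=\int_0^1g(z/\sqrt t)\,dt.$$
For real $u$, the same integral over $(0,\infty)$ equals $c_\pm u^2$, according to the sign of $u$. It equals $G(u)$ on $I$ and exceeds $G(u)$ elsewhere.

Off $I$ we have $|g'(u)|=[(u+l_-)(u-l_+)]^{-1/2}$. Integration by parts shows that $c_+$ and $c_-$ are the integrals of $|v|[(1+l_-v)(1-l_+v)]^{-1/2}$ over $(0,1/l_+)$ and $(-1/l_-,0)$, respectively. Write $1/l_\pm=\ell(1\pm\cos\vartheta)$ and substitute $v=\ell(\cos\varphi+\cos\vartheta)$. This gives
$$c_-=\ell^2\sin\vartheta\,(\sin\vartheta-\vartheta\cos\vartheta),\qquad c_+-c_-=\pi\ell^2\sin\vartheta\cos\vartheta.$$
Take $\vartheta=\pi/2$ if $\nu=0$ and $\vartheta=\theta$ if $\nu=1$. Choose $\ell$ so that $c_-=1/(2\beta^2)$. Then $c_\pm u^2=V(u)$, and
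$$\frac1{l_-l_+}=\frac{1+\nu\beta^2\theta/\pi}{2\beta^2},\qquad \frac{l_+}{l_-}=\tan^2\frac\vartheta2.$$
Set $\gamma=2/\sqrt{l_-l_+}$. Part (a) now follows from (1) and the logarithmic growth of $G$.

Next, $G(z)=\int\log|z-u|\,\psi(u)\,du+\text{const}$, where $\psi$ is the average of the arcsine densities on $\sqrt t\,I$. For $0\le u<l_+$,
$$\psi(u)=\frac2\pi\int_{u/l_+}^1\frac{v\,dv}{\sqrt{(u+l_-v)(l_+v-u)}},$$
and similarly for $u<0$. The integrand is at most $C(v-u/l_+)^{-1/2}$. Hence $\psi$ is bounded and is continuous at zero, with $\pi\psi(0)=\gamma$. It is also bounded below on compact subsets of the interior of $I$. Part (b) follows from
$$G_k(x+iy)-G_k(x)=\sqrt k|y|\int\tfrac12\log(1+v^{-2})\,\psi\Big(\frac{x+|y|v}{\sqrt k}\Big)dv$$
and $\int\frac12\log(1+v^{-2})\,dv=\pi$.

Part (c) is the maximum principle for $\log|p|-G_k$ outside $I_k$.

For (d), $G_k$ is a constant plus the potential of a measure of mass $k$ on $I_k$. Split $I_k$ into intervals of mass 2 and put one zero of $P$ in each. For $|y|\ge1/k$, the function $u\mapsto\log|z-u|$ has total variation $O(\log k)$ on $I_k$. So, with a suitable leading coefficient, $\log|P(z)|^2=G_k(z)+O(\log k)$ there. On $\mathbb R$, use $|P(x)|\le|P(x+i/k)|$ and (b). ∎

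For a weighting function $Q\ge\kappa$, define
$$F(u)=\mathrm E[Q-\kappa\mid U=u,A=1],\qquad D=f_1F-w,\qquad S(z)=\frac1{2\pi i}\int\frac{D(u)}{u-z}\,du.$$
Then $\int f_1F\le1$ and $\int|D|\le2$. Taking $Y^{(1)}=\operatorname{sign}D(U)$ shows that $b(Q)$ is $\int|D|$ plus its counterpart for the unexposed. The next bound is classical in the moment problem (Akhiezer, 1965).

**Lemma 2.** *If $Q\ge\kappa$ balances $k$ moments and $P$ is a real polynomial of degree at most $k/2$, then*
$$|P(z)|^2|S(z)|\le |y|^{-1}\int wP^2.$$

*Proof.* The function $D$ is orthogonal to the polynomial $u\mapsto[P(u)^2-P(z)^2]/(u-z)$. Hence $2\pi iP(z)^2S(z)=\int DP^2/(u-z)\,du$. Also $\int|D|P^2\le\int(f_1F+w)P^2=2\int wP^2$. ∎

The third lemma turns approximate balance into exact balance.

**Lemma 3.** *For $a=0,1$, let $q_a=q_a(\mathbf W)\ge0$ satisfy $\mathrm E[1_{A=a}q_a(1+|U|^k)]<\infty$. Define*
$$\Delta_a(p)=\mathrm E[p(U)]-\mathrm E[1_{A=a}(\kappa+q_a)p(U)],\qquad M_a(p)=\mathrm E\big[1_{A=a}\,q_a\,|\mathrm E[p(U)\mid\mathbf W,A]|\big].$$
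*Suppose $\eta\le1$ and $|\Delta_a(p)|<\eta M_a(p)$ for both $a$ and all nonzero real polynomials $p$ of degree at most $k$.*

1. *Some $Q\ge\kappa$ balances $k$ moments and satisfies $|Q-\kappa-q_A|\le\eta q_A$.*
2. *If $\kappa=1$, some binary proxy $H$ balances $k$ moments, both within strata and through $Q_H$, and satisfies $\mathrm E\big|\mathrm E[Q_H\mid\mathbf W,A]-1-q_A\big|\le2\eta\,\mathrm E[q_A]$.*

*Proof.* (1) The map $p\mapsto\mathrm E[p(U)\mid\mathbf W,A=a]$ embeds these polynomials in an $L^1$ space with norm $M_a$. By the Hahn–Banach theorem, $\Delta_a(p)=\mathrm E[1_{A=a}q_ah_a(\mathbf W)p(U)]$ for some $h_a$ with $|h_a|\le\eta$. Take $Q=\kappa+q_A(1+h_A)$.

(2) Write $m_a(p)=\mathrm E[1_{A=a}p(U)]$, so that $\Delta_a(p)=m_{1-a}(p)-\mathrm E[1_{A=a}q_ap(U)]$. Replace $q_a$ by $\min(q_a,n)$, and $m_a$ by
$$\tilde m_a=\frac{m_a-\varepsilon m_{1-a}}{1-\varepsilon^2}.$$
The unit sphere of polynomials is compact, so the strict inequalities persist for large $n$ and small $\varepsilon\le1/(2n)$. As in (1), we obtain $\tilde q_a\in[0,2n]$ with $\mathrm E[1_{A=a}\tilde q_ap(U)]=\tilde m_{1-a}(p)$.

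Let $H=1-A$ with probability $\varepsilon\tilde q_A$, and $H=A$ otherwise. Then
$$\mathrm E[1_{H=a,A\ne a}\,p(U)]=\varepsilon\tilde m_a(p),\qquad \mathrm E[1_{H=a,A=a}\,p(U)]=m_a(p)-\varepsilon\tilde m_{1-a}(p)=\tilde m_a(p).$$
This gives both forms of balance, and $\mathrm P(A\ne H\mid H)=\varepsilon/(1+\varepsilon)$. Hence $\mathrm E[Q_H\mid\mathbf W,A]=1+\varepsilon+(1-\varepsilon^2)\tilde q_A$. The last claim follows for large $n$ and small $\varepsilon$. ∎

### A.2 Proof of Theorems 1 and 2: impossibility

Put $s=\beta\sigma$. The maximum likelihood estimate of $U$ is $\hat U=U+sN$, and the item residuals are independent of $(U,\hat U,A)$. Hence $F$ is the convolution of a nonnegative function with $\phi_s$.

For $|v|\le s$ we have $\phi_s(x+v)+\phi_s(x-v)\ge\phi_s(x)$. Also $|\phi_s(z)|=e^{y^2/2s^2}\phi_s(x)$. So $F$ is entire, and $\int f_1F\le1$ gives
$$|F(z)|\le\frac{e^{y^2/2s^2}}{s\,\min_{|u-x|\le s}f_1(u)}.\tag{2}$$

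**Theorem 1(1).** Fix $s$, take $\kappa=0$, and suppose that every number of moments can be balanced. The resulting densities $f_1F$ converge weakly to $f$, because a normal law is determined by its moments. By (2) and Montel's theorem, a subsequence of the functions $F$ converges locally uniformly to an entire function $F_\infty$. Then $\Phi F_\infty=1$ on $\mathbb R$, and hence on $\mathbb C$. This is impossible at a zero of $\Phi$.

**Lemma 4.** *Let $b,\omega\ge0$. Suppose that, for weighting functions $Q\ge\kappa$ along a sequence $s\to0$,*
$$s^2\log|S(z)|\le-b-\omega|y|+o(1)$$
*uniformly on compact subsets of $\mathbb C\setminus\mathbb R$. Then $b\le2\rho^2$ and $\omega\le2\rho$.*

*Proof.* Since $D$ is entire, $S$ continues from the upper half-plane to an entire function $S_+$, with $S_+=S+D$ in the lower half-plane. On each compact set,
$$|S_+(z)|\le Cs^{-1}e^{y^2/2s^2}.\tag{3}$$
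For $|y|\ge s/2$, this follows from $\int|D|\le2$ and (2). For $|y|<s/2$, first replace the segment $(x-s,x+s)$ of the integration path by its lower semicircle.

Suppose $b>2\rho^2$ or $\omega>2\rho$. Choose a zero $\zeta$ of $\Phi$ with $\operatorname{Im}\zeta=-\rho$. For $T>0$, let $\ell$ be the affine function with $\ell(-2\rho)=2\rho^2$ and $\ell(T)=-b-\omega T$. Then
$$\ell(-\rho)=2\rho^2-\rho\,\frac{2\rho^2+b+\omega T}{T+2\rho}.$$
This is negative for small $T$ in the first case and for large $T$ in the second. Fix such a $T$, and $\varepsilon>0$ with $\ell(-\rho)+\varepsilon(T+2\rho)^2<0$.

Consider the rectangle $|x-\operatorname{Re}\zeta|\le n$, $-2\rho\le y\le T$, and the harmonic function
$$\ell(y)+\varepsilon\big[(x-\operatorname{Re}\zeta)^2-y^2+(T+2\rho)^2\big].$$
For fixed large $n$ and small $s$, it dominates $s^2\log|S_+|$ on the boundary. The hypothesis gives this on the top side, and (3) gives it on the other three.

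The maximum principle now yields $S_+(\zeta)\to0$. By hypothesis $S(\zeta)\to0$, so $D(\zeta)\to0$. But $f_1(\zeta)=0$, so $D(\zeta)=-f(\zeta)\ne0$ for every $s$. ∎

**The lower bound in Theorem 2.** If $b(Q)\le e^{-b/s^2}$ along a sequence, then $|S(z)|\le e^{-b/s^2}/|y|$. Lemma 4 gives $b\le2\rho^2$.

**The upper bounds in Theorem 1(2).** Suppose that, along a sequence, $Q\ge\kappa$ balances $k$ moments with $\gamma s^2\sqrt k\ge\omega>2\rho$. Decrease $k$ so that it is even and $\gamma s^2\sqrt k\to\omega$. Choose $\delta>0$ with $(1-\delta)\omega>2\rho$.

Apply Lemma 2 to $P((1-\delta)z)$, with $P$ from Lemma 1(d). By (1), $\int we^{(1-\delta)^2V}<\infty$. Lemma 1(b) therefore gives
$$s^2\log|S(z)|\le-(1-\delta)\omega|y|+o(1)$$
on compact subsets of $\mathbb C\setminus\mathbb R$, contradicting Lemma 4. Thus $k\le(1+o(1))\,4\rho^2/(\gamma^2s^4)$. The two values of $\gamma$ give the two stated constants. ∎

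### A.3 Proof of Theorems 1 and 2: construction

Fix $0<\omega_0<\omega_1<2\rho$. Put
$$k=\lfloor(\omega_0/\gamma s^2)^2\rfloor,\qquad t=\omega_1/s^2,\qquad r=1/\Phi-1.$$
A large constant $T$ will be chosen last. Constants written $C_T$ may depend on $T$, while those written $C$ do not. All estimates hold for $s$ small enough, depending on $T$.

**Step 1: a positive approximate deconvolution of $r$.** Uniformly in $|y|\le T$, $\Phi(z)\sim\phi(z)/|x|$ as $x\to-\infty$. Also $\Phi(z)=1-\Phi(-z)$. So $\Phi$ has finitely many zeros $\zeta$ in this strip, and they are simple because $\Phi'=\phi$. Put $B_\zeta(z)=e^{\zeta^2-z^2}/\phi(\zeta)$, and define $h$ by
$$r(z)=\Phi(-z)+\frac{h(z)}{\phi(z)}+\sum_\zeta\frac{B_\zeta(z)}{z-\zeta}.\tag{4}$$
Then $h$ is analytic on the closed strip. Since $r(z)-\Phi(-z)=\Phi(-z)^2/\Phi(z)$, uniformly in the strip,
$$h(z)\sim|x|\quad(x\to-\infty),\qquad h(z)=O(e^{-3x^2/2})\quad(x\to\infty).\tag{5}$$
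We treat the three terms of (4) in turn.

*First term.* The function $q^{\rm I}(v)=\Phi(-v/\sqrt{1-s^2})$ satisfies $(q^{\rm I}*\phi_s)(u)=\Phi(-u)$.

*Second term.* We truncate Stefanski's (1989) complex-noise estimator. Put $s_1^2=s^2/(1+s^2)$ and
$$m(v)=\mathrm E[h(v+is_1N');\ |s_1N'|\le T],\qquad q^{\rm II}(v)=\frac{m(v/(1+s^2))}{(1+s^2)\,\phi_{\sqrt{1+s^2}}(v)}.$$
Completing the square gives $q^{\rm II}*\phi_s=(m*\phi_{s_1})/\phi$.

Let $\Xi=s_1(N+iN')$. Then $(m*\phi_{s_1})(u)=\mathrm E[h(u+\Xi);|\operatorname{Im}\Xi|\le T]$. By the mean value property, the event $|\Xi|\le T$ contributes $h(u)\mathrm P(|\Xi|\le T)$. Its complement has probability at most $e^{-T^2/2s^2}$.

By (5), the quantity $\mathrm E[|h(u+\Xi)|^2;|\operatorname{Im}\Xi|\le T]^{1/2}$ is at most $C_T(1+|u|)$ for $u\le0$, and at most $C_Te^{-5u^2/4}$ for $u\ge0$. Both bounds are at most $C_T\phi(u)r(u)$. The Cauchy–Schwarz inequality therefore shows that $E_0=h/\phi-q^{\rm II}*\phi_s$ satisfies
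$$|E_0|\le C_Te^{-T^2/4s^2}\,r.\tag{6}$$

*Third term.* For $\operatorname{Im}\zeta>0$,
$$\frac{B_\zeta(u)}{u-\zeta}=E_\zeta(u)+\frac{ie^{\zeta^2}}{\phi(\zeta)}\int_0^te^{i\xi\zeta}e^{-u^2-i\xi u}\,d\xi,\qquad E_\zeta(u)=\frac{B_\zeta(u)e^{-it(u-\zeta)}}{u-\zeta}.$$
We have $e^{-u^2-i\xi u}=(d_\xi*\phi_s)(u)$, where
$$d_\xi(v)=(1-2s^2)^{-1/2}\exp\Big\{\frac{-v^2-i\xi v+s^2\xi^2/2}{1-2s^2}\Big\}.$$
The zeros occur in conjugate pairs, so we set
$$q^{\rm III}=2\operatorname{Re}\sum_{\operatorname{Im}\zeta>0}\frac{ie^{\zeta^2}}{\phi(\zeta)}\int_0^te^{i\xi\zeta}d_\xi\,d\xi.$$
Because $s^2\xi/2\le\omega_1/2<\rho\le\operatorname{Im}\zeta$, we have $|e^{i\xi\zeta}d_\xi(v)|\le2e^{-v^2-c\xi}$. Hence $|q^{\rm III}(v)|\le C_Te^{-v^2}$.

*The sum.* Let $q=q^{\rm I}+q^{\rm II}+q^{\rm III}$. Then
$$r-q*\phi_s=E_0+2\operatorname{Re}\sum_{\operatorname{Im}\zeta>0}E_\zeta.\tag{7}$$
By dominated convergence, $q\to r$ uniformly on compact sets.

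For large positive $v$, uniformly in small $s$, the term $q^{\rm I}$ dominates the other two, which are at most $C_Te^{-0.9v^2}$. For large negative $v$, (5) shows that $q^{\rm II}$ is positive, has order $|v|e^{v^2/(2+2s^2)}$, and dominates the other two. Consequently,
$$C_T^{-1}e^{-s^2v^2}r(v)\le q(v)\le C_T\,r(v)\qquad(v\in\mathbb R).\tag{8}$$

We apply Lemma 3 with $q_1=q(\hat U)+1-\kappa$. Its integrability condition follows from (6) and (7), and
$$\Delta_1(p)=\int pf_1\,(r-q*\phi_s),\qquad M_1(p)=\int|(pf_1)*\phi_s|\,(q+1-\kappa).$$
Normalize $p$ so that $\max_{I_k}|p|e^{-V}=1$. Then $|p|\le e^{G_k}$ by Lemma 1(c).

**Step 2: $\Delta_1(p)$ is small.** Since $f_1r\le w$, (6) and Lemma 1(a) bound the contribution of $E_0$ by $C_Te^{(C-T^2/4)/s^2}$.

For $E_\zeta$, move the integral to the line $y=-T$. No pole is crossed, and on that line
$$|pf_1E_\zeta|\le C_T\exp\{-tT-x^2/4+G_k(x-iT)-G_k(x)\}.$$
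For $|x|\le k^{1/3}$, use the asymptotic formula in Lemma 1(b). For larger $|x|$, the Gaussian factor absorbs $e^{C\sqrt kT}$. Altogether,
$$|\Delta_1(p)|\le C_Te^{(C-T^2/4)/s^2}+C_Te^{-(\omega_1-\omega_0-o(1))T/s^2}.\tag{9}$$

**Step 3: $M_1(p)$ is not too small.** Choose $x_0\in I_k$ with $|p(x_0)|=e^{V(x_0)}$. Then $|x_0|\le C/s^2$. Put
$$\Psi(z)=\frac{(pf_1)(x_0+z)}{(pf_1)(x_0)}.$$
Integrating $\phi$ along a horizontal line gives $|\Phi(z)|\le e^{y^2/2}\Phi(x)$. Together with (1) and Lemma 1(a,b), this yields
$$|\Psi(z)|\le e^{C|z|/s^2+C|z|^2}\le e^{(C+|z|^2/16)/s^2}.$$
Hence $\Gamma(z)=\mathrm E\,\Psi(z+sN)$ is entire and satisfies
$$|\Gamma(z)|\le2e^{(C+|z|^2/8)/s^2}.\tag{10}$$

By the mean value property, $\mathrm E\,\Gamma(isN')=\Psi(0)=1$. By (10), the event $|sN'|>R_0$ contributes $o(1)$ for a large constant $R_0$, independent of $T$. So $|\Gamma(iy)|\ge1/2$ for some $|y|\le R_0$.

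Apply the two-constants theorem on the upper or lower half-disc of radius $2R_0$. Seen from $iy$, the diameter has harmonic measure bounded below by an absolute constant. With (10), this gives $\max_{[-2R_0,2R_0]}|\Gamma|\ge e^{-C/s^2}$. Cauchy's estimate gives $|\Gamma'|\le e^{C/s^2}$ on $[-3R_0,3R_0]$. Therefore
$$\int_{-3R_0}^{3R_0}|\Gamma|\ge e^{-C/s^2}.$$

Now $r+1-\kappa=w/f_1$. By (1) and (8), $q+1-\kappa\ge e^{-C/s^2}(w/f_1)(x_0)$ within distance $3R_0$ of $x_0$, the factor $C_T^{-1}$ being absorbed for small $s$. Thus
$$M_1(p)\ge e^{-C/s^2}|p(x_0)|\,w(x_0)\ge e^{-C/s^2},\tag{11}$$
with $C$ independent of $T$.

**Step 4: conclusion.** By (9) and (11), we can fix $T>3\rho$ so large that Lemma 3 applies with $\eta=e^{-2\rho^2/s^2}$. It gives weights, and for $\kappa=1$ a proxy, that balance $k$ moments. Letting $\omega_0\uparrow2\rho$ completes Theorem 1.

On $\mathbb R$ we have $|E_\zeta(u)|\le C_Te^{-u^2-\rho t}$. By (6), (7) and the approximation bounds in Lemma 3, these weights and proxies have worst-case bias at most $C_Te^{-\rho\omega_1/s^2}$. Letting $\omega_1\uparrow2\rho$ completes Theorem 2. ∎

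### A.4 Proof of Theorem 3

Put
$$u_0=\frac{\alpha}{1+\beta^2},\qquad v_1=(\beta^{-2}+1)^{-1},\qquad v_0=(\beta^{-2}+s^{-2})^{-1}.$$
Since $s>1$, we have $v_0>v_1$. Let $\alpha\to-\infty$.

Given $A=1$, the density of $U-u_0$ at $v$ is proportional to $\phi_{\sqrt{v_1}}(v)\,\mathcal M(u_0+v)/\mathcal M(u_0)$, where
$$\mathcal M(u)=\frac{\Phi(u)}{\phi(u)}=\int_0^\infty e^{u\xi-\xi^2/2}\,d\xi.$$
The ratio tends to 1. It is at most $2e^{v^2/2}$, because $\mathcal M$ is increasing and log-convex. Since $v_1<1$, dominated convergence gives $\mathrm E[(U-u_0)^2\mid A=1]\to v_1$.

Given $\mathbf W$ and $A=0$, the density of $U$ is proportional to $\phi_{\sqrt{v_0}}(u-m)\Phi(-u)$ for some real $m$. Uniformly over $m\le u_0/2$, its variance tends to $v_0$ and its mean is $m+o(1)$. The mean increases with $m$, so for $m>u_0/2$ it exceeds $u_0$ by at least $|u_0|/2-o(1)$.

Let $p(u)=(u-u_0)^2-(v_0+v_1)/2$. For sufficiently negative $\alpha$, we have shown that $\mathrm E[Ap(U)]<0$, while $\mathrm E[p(U)\mid\mathbf W,A=0]>0$ everywhere. If some $Q\ge1$ balanced two moments, then
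$$0\le\mathrm E[(1-A)(Q-1)p(U)]=\mathrm E[Ap(U)]<0,$$
a contradiction. ∎

### A.5 Proof of Theorem 4

Put $L=\beta L_K$ and $\mu(u)=\mathrm P(W_i>1\mid U=u)$. By Lemma 1, it suffices to show that the largest balanced $k$ is asymptotic to $(L/l_-)^2$. Fix a small $\delta>0$. For large $K$, the tails of $\Lambda_0$ give
$$\mu(u)\le K^{-1-c}\quad\text{if }u\le-(1+\delta)L,\qquad \min\{\mu(u),1-\mu(u)\}\ge K^{-1+c}\quad\text{if }|u|\le(1-\delta)L.\tag{12}$$

**Impossibility.** Let $\bar F=F+\kappa$. This is a nonnegative combination of the response-pattern probabilities. Far to the left, every category except the lowest has probability increasing in $u$. By (12), the factors for the lowest category have product at least $1/2$ there. Hence
$$\bar F(u)\le2\bar F(u')\qquad\text{for }u<u'\le-(1+\delta)L.\tag{13}$$

Suppose that, along a sequence, $Q\ge\kappa$ balances $k$ moments with $l_-\sqrt k\ge(1+4\delta)L$. Decrease $k$ so that it is even and $l_-\sqrt k/L\to1+4\delta$. By log-concavity, there is a fixed $d>0$ with $\Lambda(u-d)\le\Lambda(u)/4$ for all $u\le0$.

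Let $x_1=-(1+2\delta)L$ and $x_0\in\{x_1,x_1-d\}$. The window $|x-x_0|\le\delta L$ lies in $(1-\delta')I_k$ for some fixed $\delta'>0$. Define
$$\chi(z)=e^{-n(z-x_0)^2}/f(z).$$
Outside the window, $|x|\le C|x-x_0|$. So we can fix $n$ such that $|\chi(z)|\le e^{ny^2-(x-x_0)^2}$ there. For $T\ge1$, Cauchy's formula and Fubini's theorem give
$$\int_{\mathbb R} D\chi=\int_{\mathbb R+iT}S\chi-\int_{\mathbb R-iT}S\chi.$$

Outside the window, $|S|\le1$ on both lines, so the contribution is $o(1)$. Inside it, Lemmas 1 and 2 give
$$|S(x\pm iT)|\le\exp\{-V(x)+(C-cT)\sqrt k\},$$
with $C,c$ independent of $T$. Also $|1/f(x\pm iT)|\le e^{V(x)+C\sqrt k}$ there. For fixed large $T$, we conclude that $\int D\chi\to0$.

Since $D/f=\Lambda\bar F-1$, and $\chi\to0$ uniformly on the real line outside the window,
$$\int_{|v|\le\delta L}e^{-nv^2}(\Lambda\bar F)(x_0+v)\,dv\ \longrightarrow\ \sqrt{\pi/n}$$
for both choices of $x_0$. But by (13) and the choice of $d$, the integral at $x_1-d$ is at most half the integral at $x_1$. This is a contradiction.

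**Construction.** Let
$$k=\lfloor((1-4\delta)L/l_-)^2\rfloor,\qquad\varepsilon=k^{-6},\qquad J=[-(1-2\delta)L,(1-2\delta)L].$$
Then $k=O(\log^2K)$, and $(1+\delta)I_k$ lies inside $J$, at distance at least $\delta L$ from its ends. Define $\hat U\in[-\infty,\infty]$ by setting $\mu(\hat U)$ equal to the fraction of items above the lowest category.

The derivative of $\operatorname{logit}\mu$ is bounded below by a positive constant. So $|\hat U-U|>\varepsilon$ forces a relative deviation of at least $c\varepsilon$ in the binomial count with the smaller mean. By (12) and Chernoff's bound,
$$\mathrm P(|\hat U-u|>\varepsilon\mid U=u)\le e^{-K^c}\qquad\text{for }|u|\le(1-\delta)L.\tag{14}$$
By stochastic monotonicity, the event $\mathcal B=\{\hat U\in J,\ |\hat U-U|>\varepsilon\}$ then has conditional probability at most $e^{-K^c}$ for every $u$.

Take $q_1=(w/f_1)(\hat U)\,1_{\hat U\in J}$. Let $p$ have degree at most $k$, normalized by $\sup|p|w=1$. By (1) and Lemma 1(c), $|p|\le e^{G_k+C\sqrt k}$. Hence $|p|w\le e^{-cu^2}$ outside $(1+\delta)I_k$, and $\mathrm E|p(U)|\le e^{Ck}$.

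By (1), $w$ varies by a bounded factor on intervals of length $k^{-1/2}$ in $[-2L,2L]$. Markov's polynomial inequality on these intervals gives $|p'|w\le Ck^{5/2}$ on $[-L,L]$. The supremum of $|p|w$ is attained in $(1+\delta)I_k$, so
$$ck^{-5/2}\le\int|p|w\le C\sqrt k.$$

On $J$, both $w/f_1$ and $|p|$ are at most $e^{Ck}$. The event $\mathcal B$ therefore contributes at most $e^{Ck-K^c}$ to each expectation below, which is negligible. On $\{\hat U\in J\}\setminus\mathcal B$,
$$q_1=(1+O(\varepsilon\sqrt k))\,(w/f_1)(U),\qquad |p(U)-p(\hat U)|\,w(U)\le C\varepsilon k^{5/2}.$$
Together with (14), these estimates give
$$\mathrm E[Aq_1p(U)]=\int pw+O(k^{-5}),\qquad \mathrm E[Aq_1|p(U)|]=\int|p|w+O(k^{-5}),$$
and $\mathrm E[Aq_1|p(U)-p(\hat U)|]=O(k^{-3})$. Thus $\Delta_1(p)=O(k^{-5})$. Since $p(\hat U)$ is a function of $\mathbf W$,
$$M_1(p)\ge\mathrm E[Aq_1|p(U)|]-2\,\mathrm E[Aq_1|p(U)-p(\hat U)|]\ge ck^{-5/2}.$$
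Lemma 3 applies with $\eta=1/k$. Letting $\delta\downarrow0$ completes the proof. ∎

### A.6 Proof of the Corollary

The constructions in A.3 and A.5 reach any fixed fraction of the limiting number of moments. In both, $\eta\to0$ and $\kappa+q_A\to Q_0$ in probability. So the weights of Lemma 3(1) converge to $Q_0$ in probability. They are nonnegative and $\mathrm E[Q]=\mathrm E[Q_0]=2$, so Scheffé's lemma gives part 1. Lemma 3(2), applied to the same constructions with $\kappa=1$, gives part 2. ∎
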